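# Iterative Quantile Regression Can Miss the Quantile Factors from Polynomially Many Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Quantile Factor Analysis (QFA) in Chen, Dolado and Gonzalo (2021) concerns the global minimizer of a nonconvex criterion, whereas the estimator is computed by Iterative Quantile Regression (IQR). We show that the theory does not extend to the computed estimator. At every quantile level, we construct a two-factor model satisfying their assumptions in which IQR is inconsistent from the principal components start and from each of $T^{A}$ Gaussian starts, for any $A<1/4$. With eleven factors, there is such a model for every $A$. The examples have $N\asymp T$, and the number of fitted factors can be correct or any prescribed larger number. With one true and one fitted factor and regular densities, any diverging number of starts reaches the truth. Even there, in a symmetric design with small i.i.d. errors, a single start fails with limiting probability $(2/\pi)\arctan\{(2\tau-1)^2\}$.

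## 1 Introduction

Since Chen, Dolado and Gonzalo (2021, CDG hereafter) and Ando and Bai (2020), Quantile Factor Models (QFM) have been widely used to study co-movements beyond the mean. In a QFM, the $\tau$-quantile of $X_{it}$ is $\lambda_{0i}'f_{0t}$, with $r$ unobserved factors. CDG prove that the QFA estimator, which minimizes the average check loss, converges at rate $\min\{\sqrt N,\sqrt T\}$. They compute it by IQR, which starts from random factors and alternates between row and column quantile regressions.

Under squared loss the same scheme is orthogonal iteration, which finds the principal components from almost every start. CDG report that IQR recovered the factor space in all their simulations, and leave global convergence as an open question (their Section 3.1). Spurious local minima would not be a serious problem if each random start had a fixed chance of avoiding them. We therefore ask whether that chance can vanish as the panel grows, and how fast.

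Our contributions, all for $N\asymp T$, are as follows:

1. For every $\tau$ and every number $k\ge2$ of fitted factors, we construct a two-factor model in which a Gaussian start succeeds with probability $O(T^{-A})$ for all $A<1/4$. For every $k\ge11$ and every $A$, we construct an eleven-factor model in which it succeeds with probability $O(T^{-A})$. The principal components (PCA) start fails too. The models do not change with the sample size, and their errors are independent and sub-Gaussian with smooth positive densities.

2. With one true and one fitted factor, this cannot happen. Under Assumption 1 below, any diverging number of Gaussian starts suffices.

3. For a symmetric one-factor model with i.i.d. errors, we obtain the exact failure probability of a single start in the small-noise limit. It is about $0.43$ at $\tau=0.05$ and $\tau=0.95$.

**Related literature**

Liu (2026) extends CDG's theory to dependent errors, and notes in Remark 1 that the gap between the global minimizer and IQR remains. Gillis and Vavasis (2018) prove that $\ell_1$ low-rank approximation is NP-hard for worst-case inputs. Spurious local minima are known in weighted low-rank approximation (Srebro and Jaakkola 2003), matrix completion (Yalcin et al. 2021) and overparameterized matrix recovery (McRae and Zhang 2026). Josz and Lai (2022) rule them out in noiseless rank-one $\ell_1$ factorization when the target has no zero entries. Positive results for randomly started alternating least squares include Li, Liang and Risteski (2016) and Lee and Stöger (2022).

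The closest work in spirit is Jin et al. (2016), who show that randomly started EM can succeed with probability exponentially small in the number of mixture components. In our examples the model is fixed, and it is the growth of the sample that drives the success probability to zero.

Our proofs borrow the convexity method of Pollard (1991), the identity of Knight (1998), and the weighted least squares view of quantile regression in Angrist, Chernozhukov and Fernández-Val (2006). The polynomials in Example 3 come from the classical construction of neighborly polytopes (Gale 1963).

**Structure of the Paper**

Section 2 describes the model, the algorithm and three examples. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

**Notations**

$\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{op}$ the spectral norm, and $s_k(\cdot)$ the $k$th largest singular value. $\Pi_F$ is the projection on the column space of $F$. We write $\psi(u)=\tau-\mathbf 1\{u\le0\}$ and $\rho(u)=u\psi(u)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-A})$ for every $A$. A quantity is $\tilde O(a_T)$ if w.o.p. it is at most $a_T\log^CT$, for some constant $C$.

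## 2 The Model, the Algorithm and Three Examples

### 2.1 Quantile Factor Models and IQR

Let $X_{it}=\lambda_{0i}'f_{0t}+u_{it}$ with $P[u_{it}\le0]=\tau$, for $i\le N$ and $t\le T$. As in CDG, we condition on loadings and factors. Put $L_0=\Lambda_0F_0'$ and
$$\mathbb M(L)=\frac1{NT}\sum_{i,t}\rho(X_{it}-L_{it}).$$

**Assumption 1.**

(i) Loadings and factors are uniformly bounded, $F_0'F_0/T=I_r$, and $\Lambda_0'\Lambda_0/N$ is diagonal with distinct positive limits.

(ii) The $u_{it}$ are independent. On every compact set their densities are bounded, bounded away from zero and Lipschitz, uniformly in $i,t$.

(iii) $N\asymp T$.

This is CDG's Assumption 1 together with consequences of their Assumption 2.

**IQR with $k$ factors.** Choose $F^{(0)}\in\mathbb R^{T\times k}$. For $s=0,1,\dots$, take
$$\lambda_i^{(s)}\in\arg\min_\lambda\sum_t\rho(X_{it}-\lambda'f_t^{(s)}),\qquad f_t^{(s+1)}\in\arg\min_f\sum_i\rho(X_{it}-\lambda_i^{(s)\prime}f),$$
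and write $L^{(s)}=\Lambda^{(s)}F^{(s)\prime}$. Ties are broken by any measurable rule. Multiplying an iterate on the right by an invertible matrix does not change the possible later fits, so we renormalize freely.

A *Gaussian start* has i.i.d. $\mathcal N(0,I_k)$ rows $g_t$, independent of the data. The *PCA start* consists of the $k$ leading right singular vectors of the $N\times T$ matrix $X$.

### 2.2 Examples

**Example 1. One factor and i.i.d. errors.** Let $X_{it}=\lambda_{0i}f_{0t}+\sigma\epsilon_{it}$, where the three families are i.i.d. and mutually independent. The loadings are symmetric, with $|\lambda_{0i}|$ between two positive constants. The factors are symmetric and bounded, with a bounded density $\mathsf p$ that is continuous and positive at zero. The errors have $\tau$-quantile zero, a finite mean, and a positive, bounded, Lipschitz density.

The other two examples share a construction. Each row has a group $a\in\{1,\dots,K\}$ and a label $\alpha\in\mathcal I$. Each column has a group $b\in\{1,\dots,K\}$ and a label $\beta\in\mathcal J$. The label sets are finite, and all combinations of group and label occur equally often. The true quantile will depend only on the labels, while IQR will learn only the groups.

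Let $\mathcal Z\subset\mathcal I\times\mathcal J$ contain a fraction $p\le1/2$ of every row and every column. Define
$$W_{\alpha\beta}=p^{-1}\mathbf 1\{(\alpha,\beta)\in\mathcal Z\}-1,\qquad \vartheta=\|W\|_{op}/\sqrt{|\mathcal I||\mathcal J|}.$$
The true quantile $q_{\alpha\beta}$ equals $\ell>0$ on $\mathcal Z$ and is at least $M$ elsewhere, where $M$ is large.

Let $B=I_K+b_0\mathbf 1\mathbf 1'$ satisfy $pB_{ab}<\ell<B_{ab}$. These inequalities allow us to choose smooth functions $n_{ab}=n_{ba}$ on $\mathbb R$ with
$$n_{ab}<0,\quad n_{ab}'>0,\quad \sup n_{ab}'<\frac1{1-p},\quad n_{ab}(0)=-B_{ab},\quad n_{ab}(\ell)=\frac{\ell-B_{ab}}{1-p}.\tag{1}$$
Put $\gamma_{ab}(x)=x-B_{ab}-n_{ab}(x)$. The stability of IQR will be governed by
$$\kappa=\vartheta\,\sup_{x=BP}\Big\{\big\|\big(\gamma_{ab}(x_{ab})\big)_{a,b}\big\|_{op}+\|B\|_{op}\max_{a,b}|\gamma_{ab}'(x_{ab})|\Big\},\tag{2}$$
where $P$ ranges over the $K\times K$ orthogonal projections of rank $k$.

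**Example 2. Two factors.** Take $K=k$, $\mathcal I=\mathcal J=\{-1,1\}$ and $\mathcal Z=\{\alpha=\beta\}$, so that $p=1/2$ and $\vartheta=1$. Let $\ell=3$, $b_0=4$ and
$$q_{\alpha\beta}=\frac{M+3}2-\frac{M-3}2\,\alpha\beta .$$
Besides (1), require $n_{ab}(B_{ab})=-1/(2k)$ and $n_{ab}'(B_{ab})=1$. This is possible because the average slope on $[3,B_{ab}]$ then lies in $(0,2)$. The only projection in (2) is $P=I_k$, so $\kappa=1/2$.

**Example 3. Eleven factors.** Take any $K\ge k$. Let $\mathcal I=\{1,\dots,250K\}$, let $\mathcal J$ be the family of five-element subsets of $\mathcal I$, and let $\mathcal Z=\{\alpha\in\beta\}$. Then $p=1/(50K)$. Also $\vartheta^2\le1/5$, because the mean of five draws without replacement has at most one fifth of the population variance. Let $\ell=2p$, $b_0=3p$ and
$$q_{\alpha\beta}=\ell+M_\beta\prod_{j\in\beta}(\alpha-j)^2,\qquad M_\beta\ge M.$$
By (1), $n_{ab}$ increases by less than $3p$ on $[0,\ell]$. Choose it so flat elsewhere that $|n_{ab}(x)-n_{ab}(0)|\le4p$ for all $x$. Then $|\gamma_{ab}(x)-x|\le4p$ and $|\gamma_{ab}'|\le1$. Hence, for projections of any rank,
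$$\kappa\le\vartheta\,(2\|B\|_{op}+4pK)\le2.2/\sqrt5<1.$$

**Lemma 1.** *In Examples 2 and 3, for large $M$ and suitable $M_\beta$, the matrix $q$ has rank $2$ and $11$ respectively, with distinct nonzero singular values. Moreover, there are smooth, compactly supported functions $\Gamma_{ab\alpha\beta}$ such that:*

*(a) $\Gamma_{ab\alpha\beta}(0)=0$, and $\sum_\alpha\Gamma_{ab\alpha\beta}(x)=\sum_\beta\Gamma_{ab\alpha\beta}(x)=0$ for all $x$;*

*(b) $\Gamma_{ab\alpha\beta}(x)=W_{\alpha\beta}\gamma_{ab}(x)$ for $|x|\le\|B\|_{op}+1$;*

*(c) $\Gamma_{ab\alpha\beta}'>-1$, and $x-B_{ab}+\Gamma_{ab\alpha\beta}(x)$ vanishes at $x=q_{\alpha\beta}$.*

To complete the examples, fix a sub-Gaussian distribution function $\mathsf G$ with mean zero and a positive smooth density with bounded derivatives, such that $\mathsf G(u)=\tau+u$ near zero. For a small constant $\delta>0$, chosen last, let the $X_{it}$ be independent with
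$$P[X_{it}\le x]=\mathsf G\big(\delta(x-B_{ab})\big)+\delta\,\Gamma_{ab\alpha\beta}(x).\tag{3}$$

For small $\delta$, the right side equals $\tau+\delta\{x-B_{ab}+\Gamma_{ab\alpha\beta}(x)\}$ on any prescribed compact set. By Lemma 1(c), it is therefore a distribution function with a positive smooth density and $\tau$-quantile $q_{\alpha\beta}$. There are finitely many such laws. After the usual rotation of loadings and factors, the model satisfies Assumption 1 and all the conditions that CDG impose on the data generating process.

## 3 Asymptotic Properties of the Computed Estimator

### 3.1 Two or More Factors

To measure recovery, let
$$\mathcal R(F)=\max_v\|\Pi_Fv\|^2/\|v\|^2,$$
where $v\neq0$ ranges over the demeaned linear combinations of the columns of $F_0$. When $r\ge2$, a consistent estimator has $\mathcal R\to1$. We say that a run of IQR *fails at level $c$* if
$$\mathcal R(F^{(s)})\le T^{-c}\quad\text{and}\quad\mathbb M(L^{(s)})\ge\mathbb M(L_0)+c\qquad\text{for all }s\ge1 .$$

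**Theorem 1.** *Fix $\tau\in(0,1)$, and suppose that either*

*(i) $r=2$, $k\ge2$ and $0<A<1/4$, or*

*(ii) $r=11$, $k\ge11$ and $A>0$ is arbitrary.*

*Then there are an $r$-factor model of the form (3) and a constant $c>0$ with the following property. As $N\asymp T\to\infty$ through multiples of a fixed integer, IQR with $k$ factors fails at level $c$ with probability $1-O(T^{-A})$, both from a Gaussian start and from the PCA start. In particular, with probability tending to one, the PCA start and $o(T^A)$ Gaussian starts all fail.*

**Remark 1.1:** For $k=r$, CDG's Theorem 1 shows that the global minimizer is $\sqrt T$-consistent in these models. Since failure holds at every iteration, no stopping rule and no choice among the runs restores consistency.

**Remark 1.2:** The proof has three parts.

- To first order, a regression on a Gaussian start sees only the signs of the data. Their laws do not depend on the labels, because $\Gamma(0)=0$.
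- The first factor update is therefore almost a function of the groups, unless a $K\times k$ Gaussian matrix is nearly rank deficient. This event has codimension $K-k+1$, which is the source of the exponent $A$.
- Each later regression contracts the variation within groups, because $\kappa<1$. In Example 3 this holds near every $k$-dimensional space of group functions, so we never need to know where the iterates converge.

**Remark 1.3:** Model selection fails as well. When computed from these runs, CDG's rank-minimization estimator returns the upper bound $k$ with probability tending to one. In case (ii), so does their information criterion.

### 3.2 One Factor

The number two in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $r=k=1$ and let Assumption 1 hold. For every $\varepsilon>0$ there is an integer $s_0$ such that, for any $J_T\to\infty$, with probability tending to one at least one of $J_T$ independent Gaussian starts satisfies*
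$$\max_{i,t}\big|L^{(s_0)}_{it}-\lambda_{0i}f_{0t}\big|\le\varepsilon .$$
*For that run, $\mathbb M(L^{(s)})\le\mathbb M(L_0)+\varepsilon$ for all $s\ge s_0$.*

Restarts are needed even with one factor and i.i.d. errors. In Example 1, the loss at the truth is of order $\sigma$. Let $\mathbb M_\infty=\lim_s\mathbb M(L^{(s)})$ for one Gaussian start with $k=1$, and put
$$\mu=\min\{\tau,1-\tau\}\,\mathbb E|\lambda_{0i}|\,\mathbb E|f_{0t}|,\qquad p_\tau=\frac2\pi\arctan\{(2\tau-1)^2\}.$$

**Theorem 3.** *In Example 1 with $N\asymp T$, for every $\varepsilon\in(0,\mu/2)$,*
$$\lim_{\sigma\to0}\limsup_{T\to\infty}\Big\{\big|P[\mathbb M_\infty>\mu-\varepsilon]-p_\tau\big|+\big|P[\mathbb M_\infty<\varepsilon]-(1-p_\tau)\big|\Big\}=0 .$$

**Remark 3.1:** The probability $p_\tau$ is $0$, $0.16$, $0.43$ and $0.49$ at $\tau=0.5$, $0.75$, $0.95$ and $0.99$. In a failing run, the first factor update is approximately a V-shaped function of $f_{0t}$. It could be mistaken for a volatility factor, although the errors are homoskedastic.

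## 4 Conclusions

Under CDG's assumptions, a diverging number of Gaussian starts reaches the truth in one-factor models. With two factors a power of $T$ can be necessary, and with eleven factors no single polynomial budget works for all models. A theory for the computed estimator therefore needs stronger assumptions or a different algorithm. Our bounds concern IQR with the stated starts, and are not hardness results for all algorithms. The constants in Examples 2 and 3 were chosen for ease of proof, not realism.

Two questions remain open:

- whether arbitrary exponents occur with fewer than eleven factors;
- whether the success probability can tend to zero in a fixed model with i.i.d. errors.

## Appendix: Proofs

### A.1 Proof of Lemma 1

In Example 2, the singular values of $q$ are $M\pm3$.

In Example 3, every column of $q$ is a polynomial in $\alpha$ of degree at most ten. The squares $(\alpha-j)^2$ for three distinct $j$ span the quadratics. Using five disjoint triples and multilinearity, the products $\prod_{j\in\beta}(\alpha-j)^2$ therefore span all polynomials of degree at most ten.

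Restrict $qq'$ to this eleven-dimensional space. The product of its determinant and its discriminant is a polynomial in $(M_\beta)$. Assign the values $t,t^2,\dots,t^{11}$ to eleven independent products and zero to the rest. As $t\to\infty$, the singular values of $q$ have exact orders $t,\dots,t^{11}$, so the polynomial is not identically zero. Hence, for any $M$, it is nonzero at some point with all $M_\beta\ge M$.

We now construct $\Gamma$, dropping the subscripts $a,b$. Off $\mathcal Z$, set $Q_{\alpha\beta}=-n(q_{\alpha\beta})$, which lies in $(0,B_{ab})$. On $\mathcal Z$, choose $Q$ so that all row and column sums vanish. In Example 2 we take the negative of the common value off $\mathcal Z$. In Example 3 the bipartite graph $\mathcal Z$ is connected, and we solve the equations along a spanning tree. In both cases $\max|Q_{\alpha\beta}|$ is bounded independently of $M$ and the $M_\beta$.

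Let $R=\|B\|_{op}+1$. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,R]$ and to one on $[M,\infty)$, with $\chi'\le2/(M-R)$. Put $\Gamma^0_{\alpha\beta}=W_{\alpha\beta}\gamma+Q_{\alpha\beta}\chi$. Then (a) and (b) hold, and
$$x-B_{ab}+\Gamma^0_{\alpha\beta}(x)=Q_{\alpha\beta}\chi(x)+\begin{cases}\{x-B_{ab}-(1-p)n(x)\}/p&\text{on }\mathcal Z,\\ n(x)&\text{off }\mathcal Z.\end{cases}$$
By (1) and $\ell<R$, this vanishes at $q_{\alpha\beta}$, and its derivative is positive once $M$ is large.

To obtain compact support, take $R'>\max q_{\alpha\beta}$. Choose a smooth, compactly supported $\varsigma$ with $\varsigma(x)=x$ on $[-R',R']$, $|\varsigma|\le R'+1$ and $-\eta\le\varsigma'\le1$. For small $\eta>0$, the function $\Gamma=\Gamma^0\circ\varsigma$ has all the required properties. ∎

### A.2 The First Regression

Let $\mathsf p_{it}$ be the density of $X_{it}$, and define
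$$H_i=\frac1T\sum_t\mathsf p_{it}(0),\qquad x_i=\frac1{H_i\sqrt T}\sum_t\psi(X_{it})g_t .$$

**Lemma 2.** *Under Assumption 1, a Gaussian start gives $\max_i\|\sqrt T\lambda_i^{(0)}-x_i\|=\tilde O(T^{-1/4})$.*

*Proof.* W.o.p. all $\|g_t\|$ and $\|x_i\|$ are at most $\log T$; note that $x_i$ is Gaussian with bounded variance given $X$. Also $T^{-1}\sum_t\mathsf p_{it}(0)g_tg_t'=H_iI_k+\tilde O(T^{-1/2})$ uniformly in $i$. By Knight's identity,
$$D_i(v):=\sum_t\{\rho(X_{it}-g_t'v/\sqrt T)-\rho(X_{it})\}=-H_ix_i'v+\sum_t\int_0^{g_t'v/\sqrt T}\big(\mathbf 1\{X_{it}\le y\}-\mathbf 1\{X_{it}\le0\}\big)dy .$$

Condition on the start, and let $\|v\|,\|w\|\le2\log T$. The mean of the last sum has gradient $H_iv+\tilde O(T^{-1/2})$. Between $v$ and $w$, each summand changes by at most $\|v-w\|\tilde O(T^{-1/2})$, and the change is nonzero with probability $\tilde O(T^{-1/2})$.

Apply Bernstein's inequality to all pairs in a net of mesh $T^{-2}$, and extend by Lipschitz continuity. Uniformly in $i,v,w$,
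$$D_i(v)-D_i(w)=\tfrac12H_i\big(\|v-x_i\|^2-\|w-x_i\|^2\big)+\tilde O(T^{-1/4})\|v-w\|+\tilde O(T^{-1}).$$
Thus $D_i$ exceeds $D_i(x_i)$ on a sphere of radius $\tilde O(T^{-1/4})$ around $x_i$. By convexity, every minimizer lies inside it. ∎

### A.3 The Second Regression

We now work in model (3). Put $h(x)=\{\mathsf G(\delta x)-\tau\}/\delta$. This function is increasing, its derivative is bounded uniformly in $\delta$, and $h(x)=x$ on an interval that expands to $\mathbb R$ as $\delta\to0$.

For $F\in\mathbb R^{T\times k}$, let $\bar F\in\mathbb R^{K\times k}$ have the group means $\bar f_b$ as rows. Put $\tilde f_t=f_t-\bar f_{b(t)}$ and
$$e(F)=\Big(T^{-1}\sum_t\|\tilde f_t\|^2\Big)^{1/2}.$$
We call $F$ *normalized* if $\bar F'\bar F=I_k$. The same notation applies to $\Lambda$. We write $B_b$ for the $b$th column of $B$.

**Lemma 3.** *Let $\delta$ be small and $0<\nu<1/4$. With probability $1-O(T^{-\nu(K-k+1)})$, a Gaussian start yields an $F^{(1)}$ that can be normalized, after which $\max_t\|\tilde f_t\|\le T^{\nu-1/4}\log^CT$.*

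*Proof. Step 1: the regressors.* By Lemma 1(a), $H_i=\delta$ and $\mathbb E\psi(X_{it})=\delta B_{ab}$. Let $Z$ have rows $Z_b=T^{-1/2}\sum_{t:b(t)=b}g_t$, so that its entries are i.i.d. $\mathcal N(0,1/K)$. Put $z=BZ$, with rows $z_a$.

Given the start, the $x_i$ are independent, with mean $z_a$ and covariance $\omega^2I_k+\tilde O(T^{-1/2})$. The constant $\omega>0$ is the same for all rows. With $\zeta\sim\mathcal N(0,I_k)$, define
$$\Psi_b(v)=\sum_a\mathbb E_\zeta\int_0^{(z_a+\omega\zeta)'v}h(y-B_{ab})\,dy .$$
This function is strictly convex and coercive. Let $v_b$ be its minimizer, and let $V=(v_1,\dots,v_K)$.

*Step 2: $V$ has full rank.* Write $y_a=(z_a+\omega\zeta)'v_b$. The first-order condition implies $\sum_a\mathbb E[y_ah(y_a-B_{ab})]=0$. We have $y\,h(y-B_{ab})\ge|y|-C$ with $C$ independent of small $\delta$. Hence $\sum_a\mathbb E|y_a|\le KC$, and the Gaussian variables $y_a$ have means and variances bounded uniformly in $z$ and $\delta$. As $\delta\to0$, uniformly in $z$,
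$$\mathbb Eh(y_a-B_{ab})=z_a'v_b-B_{ab}+o(1),\qquad \mathbb Eh'(y_a-B_{ab})=1+o(1).$$

Gaussian integration by parts turns the first-order condition into
$$(z'z+m_bI)v_b=z'\{B_b+o(1)\},\qquad m_b=m\{1+o(1)\},\quad m=K\omega^2 .$$
Now $(z'z+m_bI)^{-1}z'=z'(zz'+m_bI)^{-1}$, and
$$\|(zz'+mI)(zz'+m_bI)^{-1}-I\|_{op}\le|m-m_b|/m_b .$$
Therefore $V=z'(zz'+mI)^{-1}\{B+o(1)\}$. Since $B\succeq I$, we can fix $\delta$ so that, for all $z$,
$$s_k(V)\ge\frac{s_k(z)}{2(\|z\|^2+m)}.\tag{A.1}$$

With $\delta$ fixed, $\|v_b\|\le C$ for all $z$. If $\|v-v_b\|\le1/(1+\|z\|)$ and $\|\zeta\|\le1$, then $(z_a+\omega\zeta)'v$ is bounded. Restricting the expectation to $\|\zeta\|\le1$ shows that $\nabla^2\Psi_b(v)\succeq cI$ on this neighborhood of $v_b$.

*Step 3: the sample criterion.* Fix a column $t$ in group $b$. Let $x_i^t$ be $x_i$ with $\psi(X_{it})$ replaced by its mean. Given the start, $x_i^t$ is independent of $X_{it}$. Put
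$$D(v)=N^{-1}\sum_i\{\rho(X_{it}-x_i^{t\prime}v)-\rho(X_{it})\}.$$
Its summands are conditionally independent and sub-Gaussian with scale $\tilde O(1)$. By a net argument, $D$ is within $\tilde O(T^{-1/2})$ of its conditional mean, uniformly for bounded $v$.

The map $y\mapsto\mathbb E\{\rho(X_{it}-y)-\rho(X_{it})\}$ has bounded second and third derivatives. Lindeberg's replacement argument therefore substitutes $z_a+\omega\zeta$ for $x_i^t$ at a cost of $\tilde O(T^{-1/2})$. Averaging over $\alpha$ then removes $\Gamma$, by Lemma 1(a). Hence
$$D(v)=(\delta/K)\Psi_b(v)+\tilde O(T^{-1/2}).$$

Let $\hat D$ be $D$ with $x_i^t$ replaced by $\sqrt T\lambda_i^{(0)}$. By Lemma 2, w.o.p. these regressors differ by at most $\Delta=T^{-1/4}\log^CT$. For bounded $v$, the scores of $\hat D$ and $D$ therefore differ by at most
$$\Delta+\max_i\|x_i^t\|\cdot N^{-1}\#\{i:|X_{it}-x_i^{t\prime}v|\le C\Delta\}.$$
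This is $\tilde O(T^{-1/4})$ uniformly in $v$, by the bounded densities, Bernstein's inequality and a net. Integrating along segments, for $\|v-v_b\|\le1/(1+\|z\|)$ we get
$$\hat D(v)-\hat D(v_b)\ge c\|v-v_b\|^2-\tilde O(T^{-1/4})\|v-v_b\|-\tilde O(T^{-1/2}).$$
Since $\|z\|=\tilde O(1)$, convexity and a union bound over $t$ give
$$\max_t\|f_t^{(1)}/\sqrt T-v_{b(t)}\|=\tilde O(T^{-1/4}).\tag{A.2}$$

*Step 4: the exceptional event.* We have $s_k(z)\ge s_k(Z)\ge k^{-1/2}\min_jd_j$, where $d_j$ is the distance from column $j$ of $Z$ to the span of the other columns. Each $Kd_j^2$ is chi-squared with $K-k+1$ degrees of freedom. So
$$P[s_k(z)<T^{-\nu}]=O(T^{-\nu(K-k+1)}).$$
Off this event, (A.1) and (A.2) show that $F^{(1)}/\sqrt T$ is normalized by a matrix of norm $\tilde O(T^\nu)$. The claim follows from (A.2). ∎

### A.4 All Later Regressions

Call $F$ *admissible* if it is normalized, $\max_t\|f_t\|\le C_0$ and $e(F)\le e_0$.

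**Lemma 4.** *Let $\kappa<1$ and let $\delta$ be small. For every large $C_0$ there are $e_0>0$ and $\kappa'<1$ such that the following holds w.o.p., simultaneously for all admissible $F$. Every update $\Lambda$ of $F$ has rows of norm at most $C_0/2$ and satisfies*
$$\Big(N^{-1}\sum_i\|\lambda_i-\bar F'B_{a(i)}\|^2\Big)^{1/2}\le\kappa\,e(F)+Ce(F)^2+\tilde O(T^{-1/4}).\tag{A.3}$$
*After normalization, $\Lambda$ is admissible and $e(\Lambda)\le\kappa'e(F)+\tilde O(T^{-1/4})$. The same holds with rows and columns interchanged.*

*Proof. Step 1: reduction to the population.* By Jensen's inequality and normalization,
$$T^{-1}\sum_t|f_t'\lambda|\ge K^{-1}\sum_b|\bar f_b'\lambda|\ge\|\lambda\|/K .$$
Comparing a minimizer with $\lambda=0$ gives $\|\lambda_i\|\le CT^{-1}\sum_t|X_{it}|$. For large $C_0$, this is w.o.p. at most $C_0/2$ for all $i$. The same bound holds for the minimizer $\lambda_i^*$ of the expected row criterion, computed with $F$ held fixed.

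Pairs $(\Lambda,F)$ with rows of norm at most $C_0$ have an entrywise $T^{-1}$-net of size $\exp(CT\log T)$. By Hoeffding's inequality, uniformly over such pairs,
$$\mathbb M(\Lambda F')-\mathbb M(0)=\mathbb E\{\mathbb M(\Lambda F')-\mathbb M(0)\}+\tilde O(T^{-1/2}).\tag{A.4}$$
The expected row criteria are uniformly strongly convex on bounded sets, since $F'F/T\succeq I/K$. Therefore $N^{-1}\sum_i\|\lambda_i-\lambda_i^*\|^2=\tilde O(T^{-1/2})$.

*Step 2: linearization.* Write $e=e(F)$. For row $i$ of type $(a,\alpha)$, the vector $\lambda_i^*$ solves
$$\frac KT\sum_t\big\{h(\lambda'f_t-B_{ab})+\Gamma_{ab\alpha\beta}(\lambda'f_t)\big\}f_t=0,$$
where $(b,\beta)$ is the type of $t$.

If all $\tilde f_t$ vanish, Lemma 1(a) removes $\Gamma$. The solution is then $\lambda_a^\circ=\bar F'B_a$, the Jacobian in $\lambda$ is $I_k$, and the fitted values are $x=BP$ with $P=\bar F\bar F'$.

In general, the left side at $\lambda_a^\circ$ is $O(e)$, so strong convexity gives $\|\lambda_i^*-\lambda_a^\circ\|=O(e)$ uniformly in $i$. Since $|x_{ab}|\le\|B\|_{op}$, Lemma 1(b) applies near $x_{ab}$. In the Taylor expansion, the terms linear in $\tilde f_t$ that do not involve $W$ cancel, because $\tilde f_t$ has zero group means. What remains is
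$$\lambda_i^*-\lambda_a^\circ=-\sum_b\gamma_{ab}(x_{ab})\,w_{b\alpha}-\sum_b\gamma_{ab}'(x_{ab})\,\bar f_b\,\lambda_a^{\circ\prime}w_{b\alpha}+O(e^2),$$
where
$$w_{b\alpha}=\frac KT\sum_{t:b(t)=b}W_{\alpha\beta(t)}\tilde f_t .$$

Fix $\alpha$, stack these equations over $a$, and let $w_\alpha$ have rows $w_{b\alpha}$. The first term has norm at most $\|(\gamma_{ab}(x_{ab}))\|_{op}\|w_\alpha\|$. The second has norm at most $\max_{a,b}|\gamma_{ab}'(x_{ab})|\,\|B\|_{op}\|w_\alpha\|$, because $\|\bar F\|_{op}=1$ and $\|B\bar F\|_{op}\le\|B\|_{op}$. By the definition of $\vartheta$,
$$|\mathcal I|^{-1}\sum_\alpha\|w_\alpha\|^2\le\vartheta^2Ke^2 .$$
Averaging over rows and using (2) and Step 1 proves (A.3).

*Step 3: normalization.* By (A.3) and $B\succeq I$, we have $s_k(\bar\Lambda)\ge1-Ce-\tilde O(T^{-1/4})$. Also, $e(\Lambda)$ is at most the left side of (A.3). Multiply $\Lambda$ by $(\bar\Lambda'\bar\Lambda)^{-1/2}$, take $\kappa'\in(\kappa,1)$, and choose $e_0$ small.

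The argument for columns is identical, since $B$ is symmetric and $\gamma_{ab}=\gamma_{ba}$. ∎

### A.5 Proof of Theorem 1 and Remark 1.3

In case (i), use Example 2 and $\nu=A$. In case (ii), use Example 3 with $\nu=1/5$ and $K\ge k+5A$. By Lemma 3, with probability $1-O(T^{-A})$ a Gaussian start gives an admissible $F^{(1)}$ with $e(F^{(1)})\le T^{-c_1}$, for some $c_1\in(0,1/4)$.

For the PCA start, write $X=E_1+E_2+E_3$. Here $E_1$ has entries $B_{ab}$, $E_2$ has entries $-\delta\int\Gamma_{ab\alpha\beta}$, and $E_3=X-\mathbb EX$. Then:

- $E_1$ has $K$ singular values of at least $\sqrt{NT}/K$, with singular vectors that are constant on groups.
- By Lemma 1(a), $E_2$ annihilates such vectors on both sides. For small $\delta$, $\|E_2\|_{op}\le\sqrt{NT}/(2K)$.
- The entries of $E_3$ are independent, centered and sub-Gaussian, so $\|E_3\|_{op}=O(\sqrt T)$ w.o.p.

Let $u,v$ be unit singular vectors of $X$ for one of its $k$ largest singular values $d$. Let $\tilde u,\tilde v$ be their deviations from group means. We have $d\ge\sqrt{NT}/K-\|E_3\|_{op}$ and
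$$d\|\tilde v\|\le\|E_2\|_{op}\|\tilde u\|+\|E_3\|_{op},$$
and likewise with $u$ and $v$ interchanged. Hence $\|\tilde v\|=O(T^{-1/2})$. Moreover, w.o.p. $\sqrt T|v_t|\le\sqrt T\|X_{\cdot t}\|/d\le C$ for all $t$. So the normalized PCA start is admissible for large $C_0$, with $e=O(T^{-1/2})$.

For either start, Lemma 4 and induction give $e(F^{(s)})=O(T^{-c_1})$ uniformly in $s\ge1$. A demeaned combination $v$ of the true factors depends only on $\beta$, so it has zero group means. Consequently $\|F^{(s)\prime}v\|\le\sqrt T\,e(F^{(s)})\|v\|$, and
$$\mathcal R(F^{(s)})\le K\,e(F^{(s)})^2 .$$

By (A.3), $L^{(s)}$ is bounded and, uniformly in $s$, within $o(1)$ in root mean square of a matrix with entries $(BP_s)_{ab}$, where $P_s$ is a projection of rank $k$. The matrix $L_0$ has the same positive variance within every block $(a,b)$. Thus $\|L^{(s)}-L_0\|^2/(NT)$ is bounded away from zero. The densities are bounded below on compact sets, so the expected excess loss is bounded away from zero too. Now (A.4), together with Hoeffding's inequality at $L_0$, gives $\mathbb M(L^{(s)})\ge\mathbb M(L_0)+c$. A union bound over the starts proves the theorem.

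For Remark 1.3, the rank-minimization estimator counts the squared singular values of $L^{(s)}/\sqrt{NT}$ above a threshold that tends to zero. The $k$ leading singular values lie within $o(1)$ of $[1/K,\|B\|_{op}/K]$, so it returns $k$.

The information criterion minimizes, over $l\le k$, the loss with $l$ factors plus a vanishing penalty. In Example 3, the argument above applies to every $l\le k$. Up to a term common to all runs and $o_P(1)$, the loss is $-\delta\operatorname{tr}(B^2P)/(2K^2)$, with $P$ a projection of rank $l$. Since $\|B\|_{op}=1.06$, we have $\operatorname{tr}(B^2P)\in[l,l+0.13]$. Each additional factor therefore lowers the loss by a fixed amount, and the criterion selects $k$. ∎

### A.6 Proof of Theorem 2

*Step 1: a convergent population run.* For $x$ in a fixed bounded set,
$$P[X_{it}\le x]-\tau=w_{it}(x)(x-\lambda_{0i}f_{0t}),\qquad 0<\underline{\mathsf f}\le w_{it}(x)\le\bar{\mathsf f}.$$
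Define $\lambda_i^\circ=(H_iT)^{-1}\sum_t\mathbb E\psi(X_{it})f_{0t}$. Then $\lambda_i^\circ=\lambda_{0i}d_i$, where $d_i=(H_iT)^{-1}\sum_tw_{it}(0)f_{0t}^2$ lies in a fixed interval $[d_-,d_+]\subset(0,\infty)$.

The population update $f_t^\circ$ is the root in $f$ of $\sum_i\lambda_i^\circ\{P[X_{it}\le\lambda_i^\circ f]-\tau\}$. Each nonzero summand has the sign of $f-f_{0t}/d_i$. Hence $f_t^\circ=f_{0t}d_t'$, where $d_t'$ is an average of the $1/d_i$ with weights proportional to $w_{it}(\lambda_i^\circ f_t^\circ)\lambda_i^{\circ2}$.

For every $t$, these weights dominate $\underline{\mathsf f}/\bar{\mathsf f}$ times the probability vector proportional to $\lambda_i^{\circ2}$. Doeblin's argument gives $d_t'\in[1/d_+,1/d_-]$ and
$$\frac{\max d'}{\min d'}-1\le\Big(1-\frac{\underline{\mathsf f}}{\bar{\mathsf f}}\Big)\Big(\frac{\max d}{\min d}-1\Big).$$
All later fits stay in the same bounded set, so this contraction applies to every row and column update. The products $d_id_t'$ lie between $\min d/\max d$ and its reciprocal. Hence the population fit is uniformly within $\varepsilon/2$ of $L_0$ at some iteration $s_0$ that does not depend on $T$.

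*Step 2: tracking.* Fix $\eta\in(0,1)$. With regressors $\Lambda^\circ$, the expected criterion of column $t$ rises by at least $c\eta^2$ between $f_t^\circ$ and $f_t^\circ\pm\eta$. By Hoeffding's inequality, w.o.p. the sample criterion rises by at least $c\eta^2/2$ for all $t$.

Replacing $\Lambda^\circ$ by $\Lambda$ changes these values by at most $CN^{-1}\sum_i|\lambda_i-\lambda_i^\circ|$. If that average is below a small multiple of $\eta^2$, convexity gives $\max_t|f_t-f_t^\circ|\le\eta$.

Apply this argument to each of the $2s_0$ updates. We obtain $\eta_0>0$ such that, w.o.p., the event $\mathcal E$ displayed in the theorem occurs whenever a nonzero multiple of $\Lambda^{(0)}$ is within $\eta_0$ of $\Lambda^\circ$ in mean absolute value.

*Step 3: change of measure.* Let $P_m$ shift the mean of $g_t$ to $mf_{0t}/\sqrt T$. The likelihood ratio has second moment $e^{m^2}$, so Lemma 2 remains valid under $P_m$. Under $P_m$,
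$$\mathbb E\,N^{-1}\sum_i|x_i/m-\lambda_i^\circ|\le C(m^{-1}+T^{-1/2}).$$
Thus $P_m[\mathcal E^c]\le C/m+o(1)$. By Markov's inequality, $P_m[\mathcal E\mid X]\ge1/2$ except on a set of data of probability $2C/m+o(1)$.

Off that set, the Cauchy–Schwarz inequality gives $P[\mathcal E\mid X]\ge e^{-m^2}/4$. The probability that all $J_T$ starts miss $\mathcal E$ is therefore at most
$$2C/m+(1-e^{-m^2}/4)^{J_T}+o(1).$$
Let $T\to\infty$ and then $m\to\infty$. The last assertion of the theorem holds because $\rho$ is 1-Lipschitz and IQR never increases $\mathbb M$. ∎

### A.7 Proof of Theorem 3

Changing the sign and scale of the data, we may assume $\tau\ge1/2$ and $\mathbb E|\lambda_{0i}|=\mathbb E|f_{0t}|=2$. Then $\mu=4(1-\tau)$. In this proof, $o_P(1)$ refers to $T\to\infty$ followed by $\sigma\to0$.

*Step 1: the first regression.* By the uniform law of large numbers, $H_i$ is uniformly close to $|\lambda_{0i}|^{-1}\mathbb E_\epsilon\,\mathsf p(-\sigma\epsilon/\lambda_{0i})$, which tends to $\mathsf p(0)/|\lambda_{0i}|$ as $\sigma\to0$. The probability that $X_{it}$ and $\lambda_{0i}f_{0t}$ differ in sign also tends to zero.

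By Lemma 2, after multiplying $\Lambda^{(0)}$ by $\mathsf p(0)\sqrt T$,
$$N^{-1}\sum_i\Big|\lambda_i^{(0)}-|\lambda_{0i}|\,\xi_{\operatorname{sgn}\lambda_{0i}}\Big|=o_P(1),\qquad \xi_\pm=\tau Z_\pm-(1-\tau)Z_\mp .$$
Here $Z_\pm=T^{-1/2}\sum_{t:\pm f_{0t}>0}g_t$ are asymptotically independent $\mathcal N(0,1/2)$ variables.

*Step 2: a two-by-two problem.* Define
$$\mathsf m(\xi,y)=\sum_{j,l=\pm1}\rho(jl-\xi_jy_l),\qquad \mathcal C=\big\{\xi:|\xi_+-\xi_-|<(2\tau-1)|\xi_++\xi_-|\big\}.$$
Equivalently, $\xi\in\mathcal C$ when $(1-\tau)/\tau<\xi_+/\xi_-<\tau/(1-\tau)$. For $\xi$ outside finitely many lines, $\mathsf m$ is piecewise linear in each $y_l$, with two kinks and a unique minimizer.

If $\xi_\pm>0$, the slope in $y_+$ between the kinks $-1/\xi_-$ and $1/\xi_+$ is $(1-\tau)\xi_--\tau\xi_+$, and symmetrically for $y_-$. If the signs of $\xi_\pm$ differ, the minimizer is the kink belonging to the larger $|\xi_j|$. Therefore:

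- If $\xi\in\mathcal C$, then $y=(1/\xi_+,1/\xi_-)$, and the minimum is $(1-\tau)(2+\xi_+/\xi_-+\xi_-/\xi_+)\in[\mu,1/\tau)$.
- Outside $\mathcal C$ and the excluded lines, $y$ is a nonzero multiple of $(1,-1)$.
- On the boundary of $\mathcal C$, the minimum is $1/\tau$, except at the origin, where it is $2\ge1/\tau$.

*Step 3: the second regression.* The criterion of column $t$ differs from $\sum_j\rho(jf_{0t}-\xi_jf)$ by at most $\eta_t+\eta|f|$, where $\eta$ and $T^{-1}\sum_t\eta_t$ are $o_P(1)$. The latter function grows linearly away from its minimizer $|f_{0t}|y_{\operatorname{sgn}f_{0t}}$. Its slope there is bounded below on compact sets of $\xi$ that avoid the excluded lines.

The limit law of $\xi$ is continuous and does not depend on $\sigma$. Hence
$$T^{-1}\sum_t\Big|f_t^{(1)}-|f_{0t}|\,y_{\operatorname{sgn}f_{0t}}\Big|=o_P(1),\qquad \mathbb M(\Lambda^{(0)}F^{(1)\prime})=\mathsf m(\xi,y)+o_P(1).$$
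This argument needs $\tau>1/2$, since then $\xi$ is nondegenerate. If $\tau=1/2$, then $\xi_-=-\xi_+$ exactly. The two kinks coincide, the growth is again linear, and the same conclusion holds with $y=(1,-1)/\xi_+$ and $\mathcal C$ empty.

Outside $\mathcal C$, a multiple of $F^{(1)}$ is within $o_P(1)$ of $F_0$ in mean absolute value. The next update then has loss $o_P(1)$, and so does $\mathbb M_\infty$.

*Step 4: the barrier.* For any $(\Lambda,F)$, put $\bar\lambda_\pm=N^{-1}\sum_{i:\pm\lambda_{0i}>0}\lambda_i$, and define $\bar f_\pm$ likewise. Subadditivity and homogeneity of $\rho$ give, uniformly in $(\Lambda,F)$,
$$\mathbb M(\Lambda F')\ge\mathsf m(\bar\lambda,\bar f)-o_P(1).$$

Join successive IQR updates by line segments. The criterion is convex in the block being updated, so it is nonincreasing along this path.

On the event $\xi\in\mathcal C$, with probability tending to one, the path from $(\Lambda^{(0)},F^{(1)})$ starts with $\bar\lambda\in\mathcal C$ and with a loss below $1/\tau$ by more than the $o_P(1)$ term. By Step 2, $\bar\lambda$ can then never reach the boundary of $\mathcal C$. It follows that $\mathbb M_\infty\ge\mu-o_P(1)$.

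Finally, $\xi_+-\xi_-=Z_+-Z_-$ and $\xi_++\xi_-=(2\tau-1)(Z_++Z_-)$. Thus $\xi\in\mathcal C$ exactly when
$$|Z_+-Z_-|<(2\tau-1)^2|Z_++Z_-| .$$
The ratio $(Z_+-Z_-)/(Z_++Z_-)$ is asymptotically standard Cauchy, so this event has limiting probability $p_\tau$. ∎
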